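# Approximation thresholds of the probabilistic set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study polynomial-time approximation of $\min\{cx \mid \mathbb P(Ax\ge \xi)\ge p,\ x\in\{0,1\}^N\}$, where $A$ is a 0-1 matrix, $c\ge0$, $\xi$ is a random 0-1 vector with dependent components, and the level $p$ may not be violated. We measure dependence by the *clustering ratio*, which records how rarely a failure is due to a single row. Suppose that this ratio is at most $\kappa$ and that no column meets more than $d$ distinct rows, and put $\rho=\ln d/(1-d^{-1/\kappa})$. Given $\kappa$ and an oracle for the distribution function, a deterministic algorithm attains the ratio $\rho+O(\rho^{2/3})$ without enumerating $p$-efficient points. The ratio $\rho-O(\ln 2\rho)$ is NP-hard whenever $\kappa>1$ and $d$ exceeds a fixed power of $2\kappa$, even for independent stationary blocks. The Small Set Expansion Hypothesis removes the condition on $d$. We also classify all fixed block distributions, for independent blocks and $p$ bounded away from zero. If the scenarios of the distribution generate an antimatroid, the problem has ratio $O(\ln 2d)$, and a constant ratio on balanced matrices. Otherwise a ratio $d^{\Omega(1)}$ is NP-hard.

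**Keywords** Probabilistic programming · Set covering · Approximation algorithms · Hardness of approximation · Antimatroids

**Mathematics Subject Classification** 90C15 · 90C27 · 68W25 · 68Q17

## 1 Introduction

The subject of this paper is the probabilistic set covering problem

$$
\begin{aligned}
\min\quad & cx\\
\text{s.t.}\quad & \mathbb P(Ax\ge \xi)\ge p\\
& x\in\{0,1\}^N .
\end{aligned}\tag{PSC}
$$

Here $A$ is a 0-1 matrix with rows $M$ and columns $N$, and the costs $c$ are nonnegative. The random 0-1 vector $\xi$ marks the rows in demand, and $p\in(0,1]$ is the required reliability.

Beraldi and Ruszczyński [3] solve (PSC) by enumerating the $p$-efficient points of Prékopa [14]. Saxena, Goyal and Lejeune [17] assume that $\xi$ splits into independent blocks. They replace the enumeration by one mixed integer program, strengthen it with polarity cuts, and find that easy set covering instances mostly lead to manageable probabilistic ones. Their experiments raise a basic question: how much harder is (PSC) than its deterministic counterpart, and which property of the distribution decides this?

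The deterministic benchmark is known. If each column meets at most $d$ distinct rows, the greedy algorithm has ratio $1+\ln d$ [5], and the ratio $\ln d-O(\ln\ln d)$ is NP-hard [7, 19]. For (PSC), earlier work concerns two extremes. With independent components, taking logarithms gives a weighted partial set cover problem. Partial set cover has ratio $O(\beta)$ whenever the deterministic LP can be rounded within a factor $\beta$ [4, 10]. With arbitrary dependence, Xie and Ahmed [20] prove an inapproximability result. The available guarantees then either relax the reliability level [18, 20] or grow linearly with the number of scenarios [11].

We determine what happens between these extremes. The *clustering ratio* of $\xi$ is, roughly, the reciprocal of the conditional probability that a failure involves only one row. Define

$$
\rho(d,\kappa)=\frac{\ln d}{1-d^{-1/\kappa}},\qquad \rho(1,\kappa)=\kappa .
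$$

Our main result is that $\rho=\rho(d,\kappa)$ is the approximation threshold, up to lower-order terms, for distributions with clustering ratio at most $\kappa$. Theorem 3.4 attains $\rho+O(\rho^{2/3})$ with no block structure and no violation of $p$. Theorem 5.2 shows that $\rho-O(\ln2\rho)$ is NP-hard when $\kappa>1$ and $d$ exceeds a fixed power of $2\kappa$. Under the Small Set Expansion Hypothesis (SSEH) this holds for every $d$. Thus the probabilistic constraint is asymptotically free when $\kappa\ll\ln d$. It costs a factor $e/(e-1)$ when $\kappa=\ln d$, and it alone determines the threshold when $\kappa\gg\ln d$.

Our second result is a dichotomy for the block model of [17] with $p$ bounded away from zero (Theorem 4.4). If the unions of the scenarios of a fixed block distribution form an antimatroid, every LP-based guarantee for set covering carries over to (PSC) within a constant factor. For every other block distribution, a ratio polynomial in $d$ is NP-hard.

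Several ingredients come from earlier work. The clustering ratio is the reciprocal of the submodularity ratio of Das and Kempe [6], applied to a distribution function. Covering the rows of large LP value and finishing greedily is the scheme of [4, 10], and exponential potentials are a standard derandomization device [21]. Our reduction uses partition systems as in Feige [7], and an expander concatenation as in Moshkovitz [13]. The closest dichotomy we know is due to Ghoshal and Lee [8]. Under SSEH, they show that a Boolean Max-CSP with a cardinality bound has a bias-independent ratio exactly when its minimal accepting strings have weight at most one. They approximate the satisfied weight, whereas we must reach a prescribed weight in full.

Section 2 develops the clustering ratio, and Sect. 3 presents the algorithms. Section 4 contains the reductions and the dichotomy. In Sect. 5 we construct the stationary distributions that match the upper bound. Section 6 lists what remains open.

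## 2 The clustering ratio

This section defines our measure of dependence and relates it to block structure. We identify 0-1 vectors with sets and write $F(Y)=\mathbb P(\xi\subseteq Y)$ for $Y\subseteq M$. A *scenario* is a set $S$ with $\mathbb P(\xi=S)>0$. Column $j$ covers the rows $C_j$. The *sparsity* $d\ge1$ of $A$ is the largest number of distinct rows met by one column, identical rows being counted once.

All data are rational. The function $F$ is given by an oracle, and a bound on the encoding length of its values counts as part of the input. An algorithm has *ratio* $K$ if it runs in polynomial time and returns, for each feasible instance, a feasible solution of cost at most $K\cdot\mathrm{opt}$.

Put
$$m_i(Y)=F(Y\cup\{i\})-F(Y)=\mathbb P(\xi\setminus Y=\{i\}).$$
The events on the right are disjoint for distinct $i$. Hence, for all $Y,V\subseteq M$,

$$
F(Y\cup V)-F(Y)\ \ge\ \sum_{i\in V}m_i(Y). \tag{2.1}
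$$

**Definition 2.1** For $r\ge0$, let $\kappa_r(\xi)$ be the least $\kappa\ge1$ such that

$$
F(V)-F(Y)\ \le\ \kappa\sum_{i\in V}m_i(Y) \tag{2.2}
$$

for all $Y\subseteq V\subseteq M$ with $F(Y)\ge1-r$. If there is no such number, let $\kappa_r(\xi)=\infty$. The *clustering ratio* of $\xi$ is $\kappa(\xi)=\kappa_1(\xi)$. We use the same notation for the distribution of $\xi$.

In words, if $Y$ fails to cover the demand but $V$ covers it, then with conditional probability at least $1/\kappa$ the set $Y$ misses exactly one row.

A single row has clustering ratio 1. On two rows, give each singleton probability $1/(2\kappa)$ and the pair probability $1-1/\kappa$. This distribution has clustering ratio exactly $\kappa$. The distribution in Table 1 of [17] has $F(\{i\})=F(\emptyset)<1$ for every $i$, so its clustering ratio is infinite.

Combining many blocks has little effect on sets of high reliability.

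**Proposition 2.2** *Let $\xi$ consist of blocks $\xi^1,\dots,\xi^L$ on disjoint sets of rows, with $\kappa(\xi^t)\le\kappa$ for all $t$.*

1. *If the blocks are mutually independent and $r<1$, then $\kappa_r(\xi)\le\kappa/(1-r)$.*
2. *If they are pairwise independent and $r<1/2$, then $\kappa_r(\xi)\le\kappa(1-r)/(1-2r)$.*

*Proof* Fix $Y\subseteq V$ with $F(Y)\ge1-r$. Let $E_t$ be the event $\xi^t\not\subseteq Y$. Let $G_t$ be the event that $\xi^t\subseteq V$ and $|\xi^t\setminus Y|=1$. Then

$$
F(V)-F(Y)\le\sum_t\mathbb P(E_t,\ \xi^t\subseteq V)\le\kappa\sum_t\mathbb P(G_t),
$$

while

$$
\sum_{i\in V}m_i(Y)=\sum_t\mathbb P\Big(G_t\setminus\bigcup_{t'\ne t}E_{t'}\Big).
$$

Under mutual independence, the $t$th term of the last sum is at least $\mathbb P(G_t)F(Y)$. This proves part 1.

Under pairwise independence, that term is at least $\mathbb P(G_t)(1-\mu)$, where $\mu=\sum_t\mathbb P(E_t)$. The number of events $E_t$ that occur has mean $\mu$ and second moment at most $\mu+\mu^2$. By Cauchy–Schwarz, $r\ge\mathbb P(\bigcup_tE_t)\ge\mu/(1+\mu)$. Hence $1-\mu\ge(1-2r)/(1-r)$. □

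Finiteness of $\kappa(\xi)$ depends only on the support of $\xi$. Let $\mathcal F$ be the family of all unions of scenarios, including $\emptyset$. It is an *antimatroid* if every nonempty $U\in\mathcal F$ has an element $i$ with $U\setminus\{i\}\in\mathcal F$.

**Proposition 2.3** *The ratio $\kappa(\xi)$ is finite if and only if $\mathcal F$ is an antimatroid.*

*Proof* Finiteness means that the sum in (2.2) is positive whenever the left side is positive. Equivalently:

(∗) For every scenario $S$ and every $Y\not\supseteq S$, there is a scenario $S'\subseteq Y\cup S$ with $|S'\setminus Y|=1$.

Assume (∗), and let $Y\subsetneq U$ be members of $\mathcal F$. Some scenario $S\subseteq U$ is not contained in $Y$. Then $Y\cup S'\in\mathcal F$ extends $Y$ by one element of $U$. Starting from $\emptyset$, we reach $U$ by such steps, so $\mathcal F$ is an antimatroid.

Conversely, let $\mathcal F$ be an antimatroid. Order the elements of a scenario $S$ so that every prefix lies in $\mathcal F$, and let $i$ be the first element outside $Y$. The prefix ending at $i$ is a union of scenarios. One of these contains $i$, and it serves as $S'$. □

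## 3 Relaxation and rounding

We now turn to algorithms. For $z\in[0,1]^M$, let $H_s=\{i\mid z_i\ge s\}$ and

$$
\hat F(z)=\int_0^1F(H_s)\,ds=\mathbb E\Big[\min_{i\in\xi}z_i\Big],
$$

where an empty minimum is 1. This is the Lovász extension [12] of $F$. We use the relaxation

$$
\min\{cx\mid Ax\ge z,\ \hat F(z)\ge p,\ 0\le x\le1,\ 0\le z\le1\}. \tag{LP}
$$

The constraint $\hat F(z)\ge p$ is equivalent to the inequalities

$$
F(\emptyset)+\sum_k m_{i_k}(\{i_1,\dots,i_{k-1}\})\,z_{i_k}\ge p,
$$

one for each ordering $i_1,i_2,\dots$ of $M$. Indeed, the left side is the expected value of $z$ at the last element of $\xi$ (taken as 1 if $\xi=\emptyset$). It is smallest when $z$ is sorted in decreasing order. Separation therefore takes one sort and $|M|+1$ oracle calls, and (LP) is solvable in polynomial time [9].

We may assume $\mathrm{opt}>0$, since we can test whether the free columns suffice. We guess the largest column cost $W$ in an optimal solution by trying all candidates, and delete the more expensive columns. Let $(x,z)$ solve (LP) on the remaining columns, and put $B=\max\{cx,W\}$. For the correct guess,

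$$
cx\le B,\qquad c_j\le B\ \text{ for all remaining } j,\qquad 0<B\le\mathrm{opt}.
$$

We will use the following averaging principle twice.

(A) If numbers $\gamma_j\ge0$ satisfy $\sum_jx_j\gamma_j\ge\gamma>0$, then some column has $\gamma_j>0$ and $c_j\le B\gamma_j/\gamma$.

Fix $\eta\in(0,1)$ and put
$$H=H_\eta,\qquad r=\frac{1-p}{1-\eta},\qquad \Delta(Y)=p-F(Y).$$
The next lemma gives a rate of progress that stays bounded away from zero as the reliability approaches $p$. This is what lets us reach $p$ in full.

**Lemma 3.1** *Let $\kappa_r(\xi)\le\kappa<\infty$. For every $Y\supseteq H$,*

$$
\sum_jx_j\big[F(Y\cup C_j)-F(Y)\big]\ \ge\ \frac{\eta\Delta(Y)+(1-\eta)\Delta(H)}{\kappa}.
$$

*Proof* Since $H_s\subseteq H$ for $s\ge\eta$,

$$
p\le\int_0^\eta F(H_s)\,ds+(1-\eta)F(H). \tag{3.1}
$$

The integral is at most $\eta$, so $F(Y)\ge F(H)\ge1-r$. Apply (2.1), then $Ax\ge z$, and then (2.2) with $V=Y\cup H_s$. The sum in the statement is at least

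$$
\sum_iz_im_i(Y)\ \ge\ \int_0^\eta\sum_{i\in H_s}m_i(Y)\,ds\ \ge\ \frac1\kappa\int_0^\eta\big[F(H_s)-F(Y)\big]\,ds .
$$

Substituting (3.1) completes the proof. □

Say that $A$ admits *$\beta$-rounding* if, for any $c\ge 0$ and $x\ge0$, one can find in polynomial time columns of total cost at most $\beta cx$ covering every row with $(Ax)_i\ge1$. Balanced matrices admit 1-rounding, and every matrix admits $(1+\ln d)$-rounding [5].

**Theorem 3.2** *If $A$ admits $\beta$-rounding, then (PSC) has an algorithm with ratio*

1. *$2(\beta+\kappa)+1$, if $\kappa(\xi)\le\kappa$;*
2. *$2(\beta+\kappa)/p+1$, if $\xi$ has mutually independent blocks with $\kappa(\xi^t)\le\kappa$;*
3. *$2\beta+6\kappa+1$, if these blocks are only pairwise independent and $p\ge0.8$.*

*Proof* Round $x/\eta$ to cover $H$ at cost at most $\beta B/\eta$. While the reliability is below $p$, add a column with positive gain in $F$ and least cost per unit of gain.

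By Lemma 3.1 and (A), this unit cost is at most $\kappa_r(\xi)B/((1-\eta)\Delta(H))$. The gains before the last step add up to less than $\Delta(H)$, and the last step costs at most $B$. The ratio is therefore at most

$$
\frac\beta\eta+\frac{\kappa_r(\xi)}{1-\eta}+1 .
$$

For part 1 take $\eta=1/2$. For part 2 take $\eta=p/2$, and use Proposition 2.2 together with $(1-r)(1-\eta)=p-\eta$. For part 3 take $\eta=1/2$. Then $r\le0.4$, and Proposition 2.2 gives $\kappa_r(\xi)\le3\kappa$. □

This algorithm pays separately for covering $H$ and for raising the reliability. To reach the threshold, the same columns must do both jobs.

**Lemma 3.3** *Let $\kappa\ge\kappa_r(\xi)$ be given, and put*

$$
\lambda=\frac1\eta\max\Big\{\ln\frac d\eta,\ \kappa\ln\frac1{1-\eta}\Big\}.
$$

*A feasible solution of cost at most $(\lambda+8\lambda^{2/3})B$ can be found in polynomial time.*

*Proof* Let $H_0$ contain one representative of each class of identical rows in $H$. For $i\in H_0$, let $\pi_i$ be the least cost of a column covering $i$. Since $(Ax)_i\ge\eta$, we have $\eta\pi_i\le\sum_{j:\,i\in C_j}c_jx_j$. Hence $\sum_{i\in H_0}\pi_i\le dB/\eta$.

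We add columns one at a time, starting with none. If the chosen columns cover the rows $Z$, put $U=\sum_{i\in H_0\setminus Z}\pi_i$ and $\Delta=\Delta(H\cup Z)$. Define two *clocks*,

$$
\tau_1=\frac1\eta\ln\frac UB,\qquad
\tau_2=\frac\kappa\eta\ln\Big(1+\frac{\eta\Delta}{(1-\eta)\Delta(H)}\Big).
$$

The first clock *stops*, and is set to zero, once $U\le B$. The second stops, and is set to zero, once $\Delta\le0$. Both start at no more than $\lambda$, and neither ever increases.

When both have stopped, we cover each remaining row of $H_0$ by its cheapest column, at total cost at most $B$. The result covers $H\cup Z$ and is feasible.

It remains to choose the columns. Let $a=\lambda^{1/3}$, and note that $\lambda\ge\kappa\ge1$. Let $\delta_{kj}$ be the decrease in $\tau_k$ caused by adding column $j$.

*Large steps.* If some column stops a running clock or decreases it by at least $a$, add that column. There are at most $2(a^2+1)$ such steps, and each costs at most $B$.

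*Small steps.* Suppose that there is no such column. We claim that each running clock satisfies

$$
\sum_jx_j\delta_{kj}\ge1. \tag{3.2}
$$

If column $j$ decreases $U$ by $u_j$, concavity of the logarithm gives $\delta_{1j}\ge u_j/(\eta U)$. Moreover, $\sum_jx_ju_j\ge\eta U$, because $(Ax)_i\ge\eta$ on $H$. This proves (3.2) for $k=1$. Concavity also gives

$$
\delta_{2j}\ge\frac{\kappa\,[F(H\cup Z\cup C_j)-F(H\cup Z)]}{\eta\Delta+(1-\eta)\Delta(H)},
$$

so Lemma 3.1 proves (3.2) for $k=2$.

Let $P$ be the sum of $\exp(\tau_k/a^2)$ over the running clocks. Since $\delta_{kj}\le a$ and $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, column $j$ decreases $P$ by an amount

$$
\gamma_j\ge\sum_{k\text{ running}}\exp(\tau_k/a^2)\,\frac{\delta_{kj}}{a^2+a}.
$$

By (3.2), $\sum_jx_j\gamma_j\ge P/(a^2+a)$. By (A), some column has $\gamma_j>0$ and $c_j\le(a^2+a)B\gamma_j/P$. Add this column. Its cost is at most $(a^2+a)B$ times the resulting decrease in $\ln P$.

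The potential $P$ never increases, and it exceeds 1 after every small step. Initially $P\le 2e^a$. The total cost is therefore at most

$$
\big[(a^2+a)(a+\ln2)+2(a^2+1)+1\big]B\le(\lambda+7.4\,a^2)B .
$$

Every step adds a new column, so there are at most $|N|$ steps. The stopping tests are exact rational comparisons. The other quantities need only polynomially many bits, and the margin between $7.4$ and $8$ absorbs their rounding errors. □

To choose $\eta$, let

$$
g(\sigma)=\frac{\sigma}{1-e^{-\sigma/\kappa}}=\sigma+\frac{\sigma}{e^{\sigma/\kappa}-1},\qquad g(0)=\kappa,
$$

so that $\rho(d,\kappa)=g(\ln d)$. The function $g$ is increasing, and $g(\sigma)-\sigma$ is positive and decreasing. Consequently, for $\sigma,\sigma'\ge0$,

$$
\max\{\kappa,\sigma\}\le g(\sigma)\le g(\sigma+\sigma')\le g(\sigma)+\sigma'. \tag{3.3}
$$

**Theorem 3.4** *Let $\kappa\ge1$ be given and let $\rho=\rho(d,\kappa)$.*

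1. *If $\kappa(\xi)\le\kappa$, then (PSC) has a deterministic algorithm with ratio $\rho+O(\rho^{2/3})$, for every $p\in(0,1]$.*
2. *If $\xi$ has mutually independent blocks with $\kappa(\xi^t)\le\kappa$, and $p\ge3/4$, the same holds with the ratio divided by $1-\sqrt{1-p}$.*

*The implied constant is absolute.*

*Proof* Put $\sigma=\ln(3d\kappa)\ge1$ and $\eta_0=1-e^{-\sigma/\kappa}$. By (3.3), $1/\eta_0=g(\sigma)/\sigma\le1+\kappa\le3\kappa$. Hence $\ln(d/\eta_0)\le\sigma$.

For part 1, apply Lemma 3.3 with $\eta=\eta_0$. Then
$$\lambda=g(\sigma)\le\rho+\ln(3\kappa)\le\rho+\ln(3\rho).$$

For part 2, let $\varepsilon=\sqrt{1-p}$ and $\eta=\min\{\eta_0,1-\varepsilon\}$. Then $r\le\varepsilon$, so $\kappa_r(\xi)\le\kappa/(1-\varepsilon)$ by Proposition 2.2. We still have $\ln(d/\eta)\le\sigma$, and $(1-\varepsilon)\eta_0\le\eta\le\eta_0$. The function $\eta^{-1}\ln\frac1{1-\eta}$ is increasing. Hence Lemma 3.3, with $\kappa/(1-\varepsilon)$ in place of $\kappa$, has $\lambda\le g(\sigma)/(1-\varepsilon)$.

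In both parts $\eta$ can be replaced by a close rational of polynomial length. □

For $d=1$ the lower-order term can be removed.

**Proposition 3.5** *If $d=1$ and a bound $\kappa\ge\kappa(\xi)$ is given, then (PSC) has an algorithm with ratio $\kappa+\varepsilon$ for every fixed $\varepsilon>0$.*

*Proof* Keep one cheapest column for each class of identical nonzero rows, so that the sets $C_j$ are disjoint. Solutions with fewer than $\lceil1/\varepsilon\rceil$ columns are found by enumeration. Otherwise, guess the $\lceil1/\varepsilon\rceil$ most expensive columns of an optimal solution and fix them to 1. Delete every other column that costs more than the cheapest of these. Each unfixed column now costs at most $\varepsilon\cdot\mathrm{opt}$.

Solve (LP). We may take $z_i=x_j$ for $i\in C_j$. The nested sets $\{j\mid x_j\ge s\}$, $0<s\le1$, have average cost at most $\mathrm{opt}$ and average reliability at least $p$. Some cheapest mixture of them with average reliability at least $p$ uses at most two sets. So there are column sets $J\subseteq J'$, covering rows $Y\subseteq V$, and a weight $s\in[0,1]$ with

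$$
c(J)+s\,c(J'\setminus J)\le\mathrm{opt},\qquad F(Y)+s\,[F(V)-F(Y)]\ge p .
$$

If $\kappa s\ge1$, return $J'$. Otherwise give each $j\in J'\setminus J$ the weight $\sum_{i\in C_j}m_i(Y)$, and sort these columns by decreasing weight per unit cost, free columns first. Add to $J$ the shortest prefix carrying at least a fraction $\kappa s$ of the total weight. The result is feasible by (2.1) and (2.2). Without its last column, the prefix costs at most $\kappa s\,c(J'\setminus J)$. □

Two features of these algorithms are worth noting. First, they never list the points of a block, so blocks can be arbitrarily large as long as $F$ can be evaluated. Second, the cuts of [17] convexify the logarithm of each block's distribution function, while (LP) convexifies $F$ itself. That is why sorting suffices for separation.

## 4 Hardness for a fixed block distribution

The reductions in this section work for any block distribution. Let $\nu$ be a rational distribution on the subsets of $b$ rows, with distribution function $F_\nu$. A *$\nu$-instance* of (PSC) has mutually independent blocks of $b$ rows. Each block is drawn from $\nu$ with some probability, which may depend on the block, and is empty otherwise. Both sides of (2.2) scale with this probability, so every block has clustering ratio at most $\kappa(\nu)$.

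Fix sets of rows $Y\subset V$ with $\varphi=F_\nu(V)-F_\nu(Y)>0$. Let $R=V\setminus Y$ and

$$
f(I)=\frac{F_\nu(Y\cup I)-F_\nu(Y)}{\varphi}\qquad(I\subseteq R).
$$

The function $f$ is monotone, with $f(\emptyset)=0$ and $f(R)=1$. Let $\bar f(q)$ be the mean of $f(I)$ when $I$ contains each row of $R$ independently with probability $q$. It is nondecreasing in $q$.

A *layout* consists of columns with costs and a list of blocks. Each block specifies, for every $i\in R$, the columns that cover its row $i$. For a set $J$ of columns, $\mathrm{val}(J)$ is the average over the blocks of $f(I)$, where $I$ is the set of rows of the block covered by $J$.

**Lemma 4.1** *Let $0\le v_0<v_1\le1$ and $0<\theta<\varphi(v_1-v_0)$ be rational. Any layout can be converted in polynomial time to a $\nu$-instance with the following properties.*

1. *Every $J$ with $\mathrm{val}(J)\ge v_1$ extends at no cost to a feasible solution.*
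2. *The layout columns $J$ of every feasible solution satisfy $\mathrm{val}(J)>v_0$.*
3. *The sparsity is unchanged, $p\ge1-\theta$, and $\kappa(\xi)\le\kappa(\nu)/(1-\theta)$.*

*Proof* In each of the $L$ blocks, give every row of $Y$ its own free column, and let no column cover the rows outside $V$. Draw each block from $\nu$ with probability $\theta/L$.

If $J$ and all the new free columns are chosen, the failure probabilities of the blocks sum to

$$
\mu=\theta\,[1-F_\nu(Y)-\varphi\,\mathrm{val}(J)]\le\theta .
$$

By independence, the reliability lies between $1-\mu$ and $1-\mu+\theta^2/2$. Set $p=1-\theta[1-F_\nu(Y)-\varphi v_1]$, which gives property 1. If $\mathrm{val}(J)\le v_0$, the reliability is at most $p-\theta\varphi(v_1-v_0)+\theta^2/2<p$, which gives property 2. Finally, $F(\emptyset)\ge1-\theta$, so $\kappa(\xi)=\kappa_\theta(\xi)$ and Proposition 2.2 applies. □

Since $\theta$ can be any small constant, the hardness results of this section hold with $p$ arbitrarily close to 1.

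We need two published results. A *Label Cover* instance is a biregular bipartite graph $(U_1,U_2,E)$ with alphabets $\Sigma,\Gamma$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling assigns elements of $\Sigma$ to $U_1$ and elements of $\Gamma$ to $U_2$. It satisfies $e=(v,u)$ if $\pi_e$ maps the label of $v$ to that of $u$.

**Fact 1** ([2, 16], in the regular form of [7]) There is a constant $c_0$ such that, for each $\delta\in(0,1/2)$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges. This holds with degrees and alphabet sizes at most $\delta^{-c_0}$.

**Fact 2** ([1]) For each even $D\ge4$ and all large $n$, one can construct in polynomial time a $D$-regular graph on $n$ vertices whose random walk has all nontrivial eigenvalues at most $3/\sqrt D$ in absolute value.

In the next reduction, a satisfying labeling yields a solution of cost 1 that covers about a fraction $\eta$ of the blocks completely. Without a good labeling, a solution of cost $K$ does essentially no better than covering rows independently.

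**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $K\ge1$ and $\eta,\varepsilon\in(0,1]$ be rational numbers such that*

$$
\bar f\big(1-e^{-\eta(K+1)}\big)\le\eta-\varepsilon. \tag{4.1}
$$

*Then the ratio $K$ is NP-hard on $\nu$-instances of sparsity at most $b(2K/\varepsilon)^C$.*

*Proof* By (4.1), $\varepsilon\le\eta$. Put $\gamma=\varepsilon^2/(256K)$ and $\delta=(\varepsilon\gamma/16)^2/K$, and take an instance from Fact 1. Place the graph of Fact 2 on $U_1$, where $D$ is the least even integer with $3/\sqrt D\le\varepsilon/(12|\Gamma|)$.

*Columns.* There is a column $(w,\alpha)$ of cost $1/|U_1|$ for each $w\in U_1$ and $\alpha\in\Sigma^D$. It proposes the label $\alpha_k$ for the $k$th neighbor of $w$.

A *port* of $u\in U_2$ is a triple $(e,w,k)$ such that $e=(v,u)\in E$ and $v$ is the $k$th neighbor of $w$. Every $u$ has the same number $Q$ of ports, which we number $1,\dots,Q$. A set $J$ of columns gives each port $q=(e,w,k)$ the list

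$$
\Gamma_q=\{\pi_e(\alpha_k)\mid(w,\alpha)\in J\}.
$$

*Blocks.* A *pattern* consists of a set $S\subseteq\Gamma$ and maps $\psi_i:\Gamma\to\{1,\dots,Q\}$ for $i\in R$. A pattern and a vertex $u\in U_2$ define a block. Column $(w,\alpha)$ covers its row $i$ if, for some $\ell\in S$, the port $\psi_i(\ell)$ has the form $(e,w,k)$ with $\pi_e(\alpha_k)=\ell$. Thus

$$
J\text{ covers row }i\iff \ell\in\Gamma_{\psi_i(\ell)}\text{ for some }\ell\in S. \tag{4.2}
$$

In a *random pattern*, $S$ contains each label with probability $\eta$ and each value $\psi_i(\ell)$ is uniform, all independently.

By (4.2), the value of $f$ on a block depends only on the pattern and the lists. There are $2^{|\Gamma|Q}$ systems of lists. By Hoeffding's inequality and a union bound, some multiset of $O(|\Gamma|Q/\varepsilon^2)$ patterns reproduces the mean of $f$ under a random pattern within $\varepsilon/8$, for every system of lists. This multiset has constant size and can be found by exhaustive search. The layout has one block for each of its patterns and each $u\in U_2$.

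A column meets blocks at no more than $D\delta^{-c_0}$ vertices $u$. The numbers $1/\delta$, $|\Gamma|$, $D$ and $Q$ are bounded by fixed powers of $2K/\varepsilon$. This gives the claimed sparsity. The size of the layout is polynomial.

*Completeness.* Given a satisfying labeling, choose for each $w$ the column that lists the labels of its neighbors. The cost is 1. Every list at $u$ consists of the label of $u$ alone. If that label is in $S$, all rows of the block are covered, and otherwise none is. Hence $\mathrm{val}(J)\ge\eta-\varepsilon/8$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and let $J$ cost at most $K$. Let $n(w)$ count the columns of $J$ at $w$, so that $n(w)$ has mean at most $K$. For a vertex $u$, let $y_\ell$ be the fraction of its ports whose list contains $\ell$. Choose $u$ uniformly and choose a random pattern. We bound three exceptional events.

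First, $\sum_\ell y_\ell$ is at most the average of $\min\{n(w),|\Gamma|\}$ over the ports of $u$. This average has mean at most $K$. It is obtained by averaging over neighbors in the expander and then over the edges at $u$. By Fact 2 and Jensen's inequality, its variance is at most $(\varepsilon/12)^2$. Chebyshev's inequality gives

$$
\mathbb P\Big(\sum_\ell y_\ell>K+\tfrac14\Big)\le\frac\varepsilon8. \tag{4.3}
$$

Second, give each $u$ a label that maximizes $y_\ell$. To label $v\in U_1$, choose uniformly a pair $(w,k)$ such that $v$ is the $k$th neighbor of $w$. Then choose uniformly a column $(w,\alpha)\in J$ and use $\alpha_k$. If there is no such column, use any label.

For any $h>0$, at most a fraction $K/h$ of all ports have $n(w)>h$. The labeling therefore satisfies an expected fraction of at least $(\mathbb E\max_\ell y_\ell-K/h)/h$ of the edges, and this is at most $\delta$. Taking $h=\sqrt{K/\delta}$ gives $\mathbb E\max_\ell y_\ell\le2\sqrt{K\delta}=\varepsilon\gamma/8$. Hence

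$$
\mathbb P\big(\max_\ell y_\ell>\gamma\big)\le\frac\varepsilon8. \tag{4.4}
$$

Third, fix $u$ outside the events in (4.3) and (4.4). The sum $\sum_{\ell\in S}y_\ell$ has mean at most $\eta(K+\frac14)$ and variance at most $2K\eta\gamma$. It therefore exceeds $\eta(K+\frac12)$ with probability at most $32K\gamma/\eta\le\varepsilon/8$.

Now condition on $u$ and $S$ outside all three events. By (4.2), the rows are covered independently. Each is left uncovered with probability

$$
\prod_{\ell\in S}(1-y_\ell)\ \ge\ \exp\Big(-\frac{\eta(K+1/2)}{1-\gamma}\Big)\ \ge\ e^{-\eta(K+1)}.
$$

By (4.1), the overall mean of $f$ is at most $\eta-\varepsilon+3\varepsilon/8$. Passing to the chosen patterns gives $\mathrm{val}(J)\le\eta-\varepsilon/2$.

Apply Lemma 4.1 with $v_0=\eta-\varepsilon/2$ and $v_1=\eta-\varepsilon/8$. It follows that distinguishing $\mathrm{opt}\le1$ from $\mathrm{opt}>K$ is NP-hard. □

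For very sparse matrices we use the hypothesis of Raghavendra and Steurer [15]. In a regular graph, call the probability that a random neighbor of a random vertex of $S$ lies in $S$ the *retention* of $S$.

**SSEH** For every $\zeta>0$ there is $\delta>0$ such that, for regular graphs on $n$ vertices, it is NP-hard to distinguish the following cases: some set of $\delta n$ vertices has retention at least $1-\zeta$, or every such set has retention at most $\zeta$.

**Proposition 4.3** *Assume SSEH and let $1\le K<\kappa(\nu)$. The ratio $K$ is NP-hard on $\nu$-instances whose matrix has at most one 1 in each row. Such matrices are balanced and have $d=1$.*

*Proof* Choose $Y$ and $V$ so that $\sum_{i\in R}f(\{i\})=1/\kappa(\nu)$, reading $1/\infty$ as 0. Take a graph from SSEH with $\zeta$ small and $\delta n\ge2$. The columns are its vertices, each of cost $1/(\delta n)$. There is a block for each vertex $u$ and each tuple $(v_i)_{i\in R}$ of neighbors of $u$, repetitions allowed. Row $i$ of this block is covered by $v_i$ alone.

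In the first case of SSEH, the promised set has cost 1 and value at least $\delta(1-b\zeta)$.

In the second case, let $|J|\le K\delta n$, and let $y(u)$ be the fraction of the neighbors of $u$ that lie in $J$. Since $f(I)\le\sum_{i\in I}f(\{i\})+\binom{|I|}2$,

$$
\mathrm{val}(J)\le\frac{K\delta}{\kappa(\nu)}+\frac{b^2}2\,\mathbb E\,y(u)^2 .
$$

Let $U=\{u\mid y(u)>\sqrt\zeta\}$ and $k=\lfloor\delta n/2\rfloor\ge\delta n/3$. Choose $U'\subseteq U$ of size $\min\{|U|,k\}$. Split $J$ into at most $4K$ parts of size at most $k$. Each part, together with $U'$, lies in a set of $\delta n$ vertices, and that set has retention at most $\zeta$. Therefore

$$
\sqrt\zeta\,|U'|\le\sum_{u\in U'}y(u)\le4K\zeta\delta n .
$$

For small $\zeta$ this forces $|U'|<k$, so $U'=U$. Thus $\mathbb E\,y(u)^2\le|U|/n+\sqrt\zeta K\delta\le5K\sqrt\zeta\,\delta$.

Hence $\mathrm{val}(J)\le\delta\,(K/\kappa(\nu)+3b^2K\sqrt\zeta)$, which is below $\delta(1-b\zeta)$ for small $\zeta$. Lemma 4.1 completes the proof. □

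We can now classify all block distributions.

**Theorem 4.4** *Fix $\nu$ and $p_0\in(0,1)$, and consider $\nu$-instances with $p\ge p_0$.*

1. *If the unions of the scenarios of $\nu$ form an antimatroid, there is an algorithm with ratio $2(\beta+\kappa(\nu))/p_0+1$ on matrices that admit $\beta$-rounding. This ratio is $O(\ln2d)$ in general and is constant on balanced matrices.*
2. *Otherwise the ratio $d^{c_1}$ is NP-hard for all sufficiently large $d$, where $c_1>0$ is an absolute constant. Under SSEH, every constant ratio is NP-hard even on balanced matrices.*

*Proof* Part 1 follows from Proposition 2.3 and Theorem 3.2.

In part 2 we have $\kappa(\nu)=\infty$, so we can choose $Y$ and $V$ with $f(\{i\})=0$ for all $i\in R$. Then $\bar f(q)\le b^2q^2/2$. For an integer $K\ge1$, put $\eta=1/(4b^2K^2)$ and $\varepsilon=\eta/2$. Since $1-e^{-\eta(K+1)}\le2\eta K$, condition (4.1) holds.

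Theorem 4.2 makes the ratio $K$ NP-hard at sparsity $b(16b^2K^3)^C$. For $K=\lceil d^{1/(4C)}\rceil$ and large $d$, this sparsity is at most $d$. The last assertion is Proposition 4.3. □

Any distribution in which every singleton is a scenario falls under part 1. The worked example of [17] falls under part 2. This is a worst-case statement, and it is compatible with the good running times reported there.

## 5 Stationary distributions

To match Theorem 3.4, we let the block distribution depend on $d$ and $\kappa$. Following [17], call a distribution *stationary* if $F(Y)$ depends only on $|Y|$. Such blocks have compact mixed integer formulations [17, Proposition 4.1]. They nevertheless supply the hardest instances, which arise when the failure probability is a power of the number of uncovered rows.

**Lemma 5.1** *Let $\kappa>1$, $\sigma>0$, $\varepsilon\in(0,1)$ and $b=\lceil e^\sigma/\varepsilon^2\rceil$. There is a rational stationary distribution $\nu$ on $b$ rows with $\kappa(\nu)<\kappa$ such that, for $Y=\emptyset$ and $V$ the set of all rows,*

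$$
\bar f(1-e^{-\sigma})\le1-e^{-\sigma/\kappa}+2\varepsilon .
$$

*Proof* Give the empty set probability zero. Give each nonempty set $S$ a probability proportional to

$$
\int_0^\infty(1-e^{-s})^{|S|}\,e^{-s(b-|S|)}\,s^{-1-1/\kappa}\,ds ,
$$

which is finite and positive. Summing these integrals over the sets that meet $u$ given rows yields $\int_0^\infty(1-e^{-su})s^{-1-1/\kappa}ds$. By a change of variable, this is proportional to $u^{1/\kappa}$. Leaving $u$ rows uncovered therefore fails with probability

$$
h(u)=(u/b)^{1/\kappa}.
$$

The function $h$ is strictly concave and $h(0)=0$. For integers $0\le u'<u\le b$ we get

$$
\frac{h(u)-h(u')}{u-u'}\le\frac{h(u)}u=\kappa h'(u)<\kappa\,[h(u)-h(u-1)] .
$$

So the clustering ratio is strictly less than $\kappa$.

Now leave each row uncovered independently with probability $e^{-\sigma}$. Write the number of uncovered rows as $be^{-\sigma}X$. Then $\mathbb EX=1$ and $\mathrm{Var}\,X\le e^\sigma/b\le\varepsilon^2$. Since $X^{1/\kappa}\ge1-|X-1|$,

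$$
\bar f(1-e^{-\sigma})=1-e^{-\sigma/\kappa}\,\mathbb EX^{1/\kappa}\le1-e^{-\sigma/\kappa}+\varepsilon .
$$

All singletons have positive probability, so the clustering ratio is continuous at this distribution. The same is true of $\bar f$. Any sufficiently close rational stationary distribution serves as $\nu$. □

**Theorem 5.2** *Fix $\kappa>1$, an integer $d\ge1$ and $p_0<1$, and let $\rho=\rho(d,\kappa)$. Consider instances of (PSC) with sparsity at most $d$, $p\ge p_0$ and $\kappa(\xi)\le\kappa$, in which $\xi$ consists of mutually independent stationary blocks with $\kappa(\xi^t)\le\kappa$.*

1. *If $d\ge(2\kappa)^{C_0}$, the ratio $\rho-O(\ln2\rho)$ is NP-hard.*
2. *Under SSEH this holds for all $d$, and every ratio below $\kappa$ is NP-hard already for $d=1$.*

*Here $C_0$ and the implied constant are absolute. Assertions about ratios below 1 are regarded as vacuous.*

*Proof* Let $C_1$ be a large absolute constant, and put $\sigma=\ln d-C_1\ln(2\rho)$. By (3.3), $\rho\le\kappa+\ln d$, so $\ln(2\rho)\le\ln(2\kappa)+\ln(1+\ln d)$. If $C_0$ is large enough in terms of $C_1$, the hypothesis of part 1 therefore gives $\sigma\ge1$. Again by (3.3),

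$$
\rho-C_1\ln(2\rho)\le g(\sigma)\le\rho. \tag{5.1}
$$

*Case 1: $e^{-\sigma/\kappa}<1/\rho$.* Here $g(\sigma)-\sigma=g(\sigma)e^{-\sigma/\kappa}<1$, and (5.1) gives $\ln d\le\rho\le\ln d+1$. Trevisan [19] proves that the ratio $\ln d-O(\ln\ln d)$ is NP-hard for set covering with sets of size at most $d$. Give the rows of such an instance independent demands of very small positive probability, and set $p=1$. The resulting instance of (PSC) has the same feasible solutions. Its blocks are single rows, and $\kappa(\xi)\le\kappa$ by Proposition 2.2.

*Case 2: $e^{-\sigma/\kappa}\ge1/\rho$.* The number $\eta_0=1-e^{-\sigma/\kappa}=\sigma/g(\sigma)$ lies in $[1/\rho,\,1-1/\rho]$. Choose rationals

$$
\varepsilon\in\Big[\frac1{8\rho^2},\frac1{4\rho^2}\Big],\qquad \eta\in[\eta_0+3\varepsilon,\ \eta_0+4\varepsilon],
$$

and let $K=\lfloor\sigma/\eta\rfloor-1$. Then $\eta\le1$ and $\eta\le\eta_0(1+1/\rho)$. It follows that $g(\sigma)-3\le K\le\rho$. If $K<1$, there is nothing to prove.

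Otherwise take $\nu$ from Lemma 5.1. Since $\eta(K+1)\le\sigma$,

$$
\bar f\big(1-e^{-\eta(K+1)}\big)\le\eta_0+2\varepsilon\le\eta-\varepsilon .
$$

By Theorem 4.2, the ratio $K$ is NP-hard on $\nu$-instances of sparsity at most

$$
\lceil e^\sigma/\varepsilon^2\rceil\,(2K/\varepsilon)^C\le e^\sigma(2\rho)^{C_1}=d,
$$

provided that $C_1$ is large enough in terms of $C$. As $\kappa(\nu)<\kappa$, a small $\theta$ in Lemma 4.1 ensures $\kappa(\xi)\le\kappa$ and $p\ge p_0$. Together with (5.1), this proves part 1.

For part 2, apply Proposition 4.3 to the two-row distribution of Sect. 2, with a rational clustering ratio slightly below $\kappa$. This distribution is stationary, and we obtain hardness of every ratio below $\kappa$ at $d=1$. If $d<(2\kappa)^{C_0}$, then $\rho\le\kappa+C_0\ln(2\rho)$, so these instances also cover the remaining values of $d$. □

Theorems 3.4 and 5.2 identify $\rho(d,\kappa)$ as the threshold, with relative error tending to zero as $\rho\to\infty$. For $d=1$ and $\kappa>1$, Proposition 3.5 and Theorem 5.2 show that under SSEH the threshold is exactly $\kappa$.

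## 6 Concluding remarks

For polynomial-time approximation of (PSC), neither the number of $p$-efficient points nor the size of the blocks is the obstacle. The threshold is governed by how often a failure can be traced to a single row. Blocks of two rows can already make a polynomial ratio NP-hard, while arbitrarily large blocks with bounded clustering ratio cost only a constant factor at any fixed reliability level.

Three questions remain. The lower-order terms in Theorems 3.4 and 5.2 do not match. For $d<(2\kappa)^{C_0}$ our lower bound relies on SSEH. Finally, when only the individual blocks have clustering ratio at most $\kappa$, our bounds meet as $p\to1$, and we do not know the exact dependence on a fixed $p<1$.

## References

1. Alon, N.: Explicit expanders of every degree and size. Combinatorica **41**, 447–463 (2021)
2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
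3. Beraldi, P., Ruszczyński, A.: The probabilistic set-covering problem. Oper. Res. **50**, 956–967 (2002)
4. Chekuri, C., Quanrud, K., Zhang, Z.: On approximating partial set cover and generalizations. arXiv:1907.04413 (2019)
5. Chvátal, V.: A greedy heuristic for the set-covering problem. Math. Oper. Res. **4**, 233–235 (1979)
6. Das, A., Kempe, D.: Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In: Proc. ICML (2011)
7. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**, 634–652 (1998)
8. Ghoshal, S., Lee, E.: A characterization of approximability for biased CSPs. arXiv:2201.04617 (2022)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
10. Inamdar, T., Varadarajan, K.: On partial covering for geometric set systems. arXiv:1711.04882 (2017)
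11. Jiang, N., Xie, W.: ALSO-X and ALSO-X+: better convex approximations for chance constrained programs. arXiv:2012.04763 (2020)
12. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art, pp. 235–257. Springer, Berlin (1983)
13. Moshkovitz, D.: Parallel repetition from fortification. In: Proc. FOCS (2014)
14. Prékopa, A.: Dual method for the solution of a one-stage stochastic programming problem with random RHS obeying a discrete probability distribution. Z. Oper. Res. **34**, 441–461 (1990)
15. Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: Proc. STOC (2010)
16. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
17. Saxena, A., Goyal, V., Lejeune, M.A.: MIP reformulations of the probabilistic set covering problem. Math. Program. **121**, 1–31 (2010)
18. Swamy, C.: Algorithms for probabilistically-constrained models of risk-averse stochastic optimization with black-box distributions. arXiv:0805.0389 (2008)
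19. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: Proc. STOC (2001)
20. Xie, W., Ahmed, S.: Bicriteria approximation of chance-constrained covering problems. Oper. Res. **68**, 516–533 (2020)
21. Young, N.E.: Randomized rounding without solving the linear program. In: Proc. SODA (1995)
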